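# Asymptotically Optimal One-Bit MMSE Precoding over Rich Multipath Channels in Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the discrete minimum mean square error (MMSE) problem of nonlinear one-bit precoding without relaxing it. The channel is a real-valued, time-invariant Rayleigh multipath channel with a cyclic prefix, and the numbers $N$ of antennas and $K$ of users grow proportionally. We prove that no precoder achieves an MSE below a Parisi-type value that does not depend on the power delay profile. This value is the exact limit of the optimum under flat fading. We then show that an approximate message passing (AMP) precoder with $O(N^2)$ operations attains it to within any fixed tolerance, provided that each tap carries a small enough share of the power and the block is long enough relative to the delay spread. The optimal error floor is exponentially small in $N/K$, whereas that of convex relaxation followed by quantization under flat fading is at least of order $(K/N)^2$.

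**Index Terms:** Approximate message passing, multipath channels, nonlinear one-bit precoding, spatial coupling.

## 1. Introduction

One-bit digital-to-analog converters reduce the cost of a large array, but they turn precoding into a search over sign vectors. Practical nonlinear precoders replace this search by a tractable surrogate. SQUID [2], for example, solves a convex relaxation of the MMSE problem and quantizes the result. Wu, Ma, Liu and Clerckx [1] determined the asymptotic performance of this convex-relaxation-then-quantization (CRQ) approach under flat Rayleigh fading.

That analysis does not say how much the surrogate loses, or whether an efficient precoder can recover the loss. There are reasons for pessimism. In the related binary perceptron, Lipschitz algorithms provably stop short of the predicted existence threshold [3]. Multipath is regarded as a further obstacle because it couples the time slots [4], and existing message passing precoders for it solve the problem suboptimally [5].

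We show that rich multipath in fact removes the computational difficulty. When the power is spread over many taps and the block is long, an AMP precoder comes arbitrarily close to exhaustive search on the same channel in the large-system limit. The convolution acts as a spatial coupling, so the precoder can pass the slots one after another through barriers that it cannot cross in all slots at once.

The harder half of the result is the converse. The same tap matrices act in every slot, so a precoder might profit from correlating its slots. We prove that it cannot, using a matrix-valued version of the algorithm as a proof device.

## 2. System Model and Problem Formulation

A base station sends $\mathbf x_t\in\{-1,1\}^N$ in slots $t\in\mathbb Z_T$ over a channel with $L\le T$ taps. After removal of the cyclic prefix, the $K$ users receive $\mathbf y_t+\mathbf n_t$, where
$$\mathbf y_t=\sum_{l=0}^{L-1}\mathbf H_l\mathbf x_{t-l},\qquad \mathbf n_t\sim\mathcal N(0,\sigma^2\mathbf I).\tag{1}$$
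The base station knows the channel and the symbol vectors $\mathbf s_t$, and the users scale their observations by $\xi$. The one-bit MMSE problem is
$$M_N=\min_{\xi,\,(\mathbf x_t)}\ \frac1{KT}\sum_t\|\mathbf s_t-\xi\mathbf y_t\|^2+\sigma^2\xi^2 .\tag{2}$$
For $T=L=1$ this is problem (1) of [1], up to normalization. Fixing $\xi=1/b>0$ leads to
$$D_N(b)=\min_{(\mathbf x_t)}\ \frac1{KT}\sum_t\|\mathbf y_t-b\,\mathbf s_t\|^2 .\tag{3}$$

## 3. Main Results

### 3.1 Preliminaries

**Assumption 1.**

(i) $N,K\to\infty$ with $K/N\to\delta\in(0,\infty)$, while $T$, $L$ and a probability vector $w=(w_0,\dots,w_{L-1})$ are fixed.

(ii) The $\mathbf H_l$ are independent, with i.i.d. $\mathcal N(0,w_l/N)$ entries.

(iii) The symbols are i.i.d. with mean $0$ and variance $1$, independent of the channel.

The limit is described by two functionals. The theorems use them in dimension $d=1$, and the proof also needs $d=T$. For symmetric $d\times d$ matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, $|A|$ is the Frobenius norm, and order means the semidefinite order.

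Fix $\beta>0$ and an integer $k\ge1$, and put $\gamma_j=\beta j/k$. Given a chain $0=Q_0\preceq Q_1\preceq\dots\preceq Q_{k+1}$, *gap $j$* is the order interval $[Q_j,Q_{j+1}]$, and $\gamma$ equals $\gamma_j$ there. Integrals run along piecewise smooth nondecreasing paths through the chain. Constants in $O(\cdot)$ depend only on the dimension and on $\delta,b,\beta$, except in statements about growth in $N$. In particular, they do not depend on $k$. All chains to which we apply such estimates are of size $O(1)$.

*User functional.* Define
$$\chi(Q)=\int_Q^{Q_{k+1}}\gamma\,dQ,\quad A=I+\chi,\quad r(Q)=b^2A(0)^{-2}+\int_0^QA^{-1}dQ\,A^{-1},\quad \Lambda=\frac12\int\langle A,dr\rangle .$$
Here and below, $dr$ has an atom $r(0)$ at $0$. The matrix $A$ is constant in gap $0$, and $dr=d(A^{-1})/\gamma_j$ in gap $j\ge1$. Hence these quantities, and also $\int\langle r,dQ\rangle$, do not depend on the path.

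**Lemma 1.** Fix $Q_{k+1}$.

(i) $\partial\Lambda/\partial Q_j=\frac{\beta}{2k}r(Q_j)$ for $1\le j\le k$.

(ii) The second derivative of $\Lambda$ in a direction $(D_1,\dots,D_k)$ is at least $\frac ck\sum_j|D_j|^2$, where $1/c=O(1)$.

(iii) Move $Q_i$ to a point $\tilde Q$ of an adjacent gap, with $|\tilde Q-Q_i|\le\Delta$. Then $r$ changes by $O(\Delta/k)$ along any path through the chain and $\tilde Q$. Also, $\Lambda$ changes by $\frac\beta{2k}\int_{Q_i}^{\tilde Q}\langle r,dQ\rangle+O(\Delta^2/k^2)$.

*Antenna functional.* Take a chain $0=p_0\preceq p_1\preceq\dots\preceq p_k$, whose last gap is $\{p\succeq p_k\}$, and a symmetric matrix $\Gamma$. In the last gap put
$$\Phi(p,h)=\frac1\beta\log\sum_{x\in\{-1,1\}^d}\exp\beta\Big(x\cdot h+\tfrac12x^{\mathsf T}(\Gamma-\beta p)x\Big).\tag{4}$$
In gap $j<k$ put
$$\Phi(p,h)=\gamma_j^{-1}\log\mathbb E\,e^{\gamma_j\Phi(p_{j+1},h+G)},\qquad G\sim\mathcal N(0,p_{j+1}-p),\tag{5}$$
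read as an ordinary expectation when $j=0$. Set $\psi(p,\Gamma)=\Phi(0,0)$.

Along a path, let $B$ be a Gaussian martingale with covariance $p$, and let $dX=\gamma\,dp\,\nabla\Phi(p,X)+dB$ with $X_0=0$. At a point $p$ of the last gap, draw $x$ with the weights in (4) at $h=X_p$, and let $\mathrm{Ent}(p)\in[0,d\log2]$ be its conditional entropy. Define
$$\alpha_p=\nabla\Phi(p,X_p),\quad f(p)=\mathbb E\,\alpha_p\alpha_p^{\mathsf T},\quad a(p)=\mathbb E\nabla^2\Phi(p,X_p),\quad C'=\mathbb E\,xx^{\mathsf T}.$$

**Lemma 2.**

(i) The process $\alpha$ is a centered martingale closed by $x$, with $d\alpha=\nabla^2\Phi\,dB$ and $0\preceq\nabla^2\Phi\preceq\beta dI$. The quantities $f$, $a$, $C'$ and $\int\langle f,dp\rangle$ do not depend on the path. The function $f$ is nondecreasing and Lipschitz along paths, $da=-\gamma\,df$, and $a=\beta(C'-f)$ in the last gap.

(ii) $\partial\psi/\partial p_j=-\frac\beta{2k}f(p_j)$ and $\partial\psi/\partial\Gamma=C'/2$. Moving $p_i$ to a point $\tilde p$ of an adjacent gap, with $|\tilde p-p_i|\le\Delta$, raises $\psi$ by at most $-\frac\beta{2k}\int_{p_i}^{\tilde p}\langle f,dp\rangle+O(\Delta^{3/2}/k^2)$.

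(iii) For every $p^+\succeq p_k$,
$$\psi=\frac12\int_0^{p^+}\langle a,dp\rangle-\frac\beta{2k}\sum_{j=1}^k\langle p_j,f(p_j)\rangle+\frac12\langle\Gamma,C'\rangle+\frac{\mathrm{Ent}(p^+)}\beta .$$

(iv) For $p$ in gap $j$ and every sign vector $x$,
$$\Phi(p,h)\ge x\cdot h+\tfrac12x^{\mathsf T}\Gamma x-\tfrac\beta{2k}\,x^{\mathsf T}\Big(jp+\sum_{i>j}p_i\Big)x .$$

Both lemmas are proved in Section 4.1.

For $d=T$, let $\mathcal AR=\sum_lw_l\Pi^lR\,\Pi^{-l}$, where $(\Pi x)_t=x_{t-1}$. For $d=1$, let $\mathcal A$ be the identity. Write $\mathcal A^*$ for the adjoint. Given a matrix $C$, set
$$\mathcal P=2\Lambda-\frac\beta k\sum_{j=1}^k\langle r(Q_j),Q_j\rangle-\frac2\delta\psi(p,\Gamma)+\frac1\delta\langle\Gamma,C\rangle,\qquad p_j=\delta\mathcal A^*r(Q_j).\tag{6}$$

**Definition 1.** $D(b)$ is the supremum of $\mathcal P$ over $\beta$, $k$ and scalar chains with $Q_{k+1}=1$, where $d=1$ and $\Gamma=0$. Put $M^*=\inf_{b>0}(D(b)+\sigma^2)/b^2$.

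### 3.2 Main Results

**Theorem 1 (Fundamental limit).** Let Assumption 1 hold and let $b>0$.

(i) For all $T$, $L$, $w$ and $\zeta>0$, $\mathbb P\big(D_N(b)\ge D(b)-\zeta\big)\to1$.

(ii) If $T=L=1$, then $D_N(b)\to D(b)$ in probability.

**Theorem 2 (Efficient attainment).** For all $\delta,b,\zeta>0$ there is $\eta_0>0$ with the following property. Suppose that Assumption 1 holds and
$$\max_lw_l\le\eta_0,\qquad L\le\eta_0T .\tag{7}$$
Then a randomized AMP precoder using $O(N^2)$ real arithmetic operations outputs sign vectors that satisfy, with probability tending to one,
$$\frac1{KT}\sum_t\|\mathbf y_t-b\,\mathbf s_t\|^2\le D(b)+\zeta\le D_N(b)+2\zeta .$$
The constant in the operation count depends on $\delta,b,\zeta,T$ and $w$.

**Corollary 1 (MSE and symbol error probability).** Let Assumption 1 hold with $\sigma>0$, and let $\zeta>0$. For every profile, $M_N\ge M^*-\zeta$ with probability tending to one. Under flat fading, $M_N\to M^*$ in probability.

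If (7) holds for a small enough $\eta_0(\delta,\sigma,\zeta)$, the AMP precoder achieves MSE at most $M^*+\zeta$ with probability tending to one. With BPSK symbols and sign detection, its average symbol error probability is then asymptotically at most $\mathsf Q\big(\sqrt{1/M^*-1}\big)+\zeta$, where $\mathsf Q$ is the Gaussian tail function.

**Corollary 2 (Error floor).** For all $\delta>0$ and $0<\lambda<1$,
$$M^*\le\frac1{1-\lambda}\left(\frac{\pi\delta\sigma^2}2+\frac1{e^{2\lambda/(\pi\delta)}-1}\right).$$

For comparison, consider CRQ under flat fading, in the notation of [1, Theorem 1]. There $\tau_*\ge1$ and $|\hat X|\le\tau_*|Z|$. Hence $\bar\alpha^2\le2/(\pi\delta^2)$, and $\bar\beta\ge\delta^{-1}\mathbb E(1-\sqrt{2/\pi}\,|Z|/\delta)_+^2$, which tends to $1/3$ as $\delta\to0$. The noise-free MSE of CRQ is therefore at least $(\pi/6-o(1))\delta^2$, however its parameters are tuned. The floor in Corollary 2 is exponentially small in $1/\delta$.

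We now relate these results to the closest work. The flat-fading optimum was studied by the replica method in [6]. A recent preprint [7] determines the free energy of the Ising perceptron for bounded potentials, so Theorem 1(ii) is close to known results. The main contributions are Theorem 1(i) and Theorem 2.

Threshold saturation comes from coding and compressed sensing [8], and our area argument follows the potential method of [9]. It has been explored for constraint satisfaction and lossy compression in [10], and a link between random convolutions and spatial coupling was used for inference in [11]. Our precoder is an incremental AMP algorithm in the sense of [12]. In those works, optimality needs a no-overlap-gap condition, which is not needed here. The martingale view of the Parisi formula follows [13]. The lower bound uses Guerra's interpolation [14] in Poisson form, as in [15].

## 4. Proofs of the Main Results

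We use an auxiliary channel in which no matrix is reused. Let $\nu$ be a probability vector on a finite abelian group $\mathbb G$. The *block channel* is
$$\mathbf y_t=\sum_{c\in\mathbb G}\mathbf H_{t,c}\,\mathbf x_{t-c},\qquad t\in\mathbb G,$$
where all $\mathbf H_{t,c}$ are independent with $\mathcal N(0,\nu_c/N)$ entries. Its optimum is defined as in (3).

In Theorem 1 we may take the symbols to be Gaussian. Indeed, the taps are jointly invariant under left rotations, so the law of $D_N(b)$ depends on the $K\times T$ symbol matrix $\mathbf S$ only through $\mathbf S^{\mathsf T}\mathbf S/K$, which tends to $I$.

Write a transmit block as a sign matrix $\mathbf X$ with $N$ rows. Its *self-overlap* $\mathbf X^{\mathsf T}\mathbf X/N$ takes polynomially many values. With Gaussian symbols, the square root of the optimum over any fixed set of blocks is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. All these optima therefore concentrate. At a cost $o(1)$, we may restrict to one deterministic self-overlap $C_N$, and along a subsequence $C_N\to C$.

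The proof has three steps. Throughout, $0<\varepsilon<1$.

*Step 1: Bound the optimum from below.*

**Proposition 1.** Let the symbols be Gaussian.

(a) On channel (1), restricted to self-overlap $C_N\to C$, the expected optimum has lower limit at least $(\mathcal P-O(\varepsilon))/T$. This holds for every $\Gamma$ and every chain with $d=T$ and $Q_{k+1}=\mathcal AC+3\varepsilon I$.

(b) On every block channel, the expected optimum has lower limit at least $D(b)$.

(c) The upper limit of the expected flat-fading optimum is at most that of any block channel.

*Step 2: Choose a good chain.* Put $\varepsilon_j=(j\varepsilon/k)I$ and $\Delta_j=\operatorname{tr}(Q_{j+1}-Q_j)$.

**Proposition 2.** Let $C$ be a limit of self-overlaps and let $Q_{k+1}=\mathcal AC+3\varepsilon I$. There are $Q_1,\dots,Q_k$ and $\Gamma$ with the following properties. Put $\rho_j=r(Q_j)+\varepsilon_j$ for $j\ge1$ and $\rho_0=0$. For the antenna chain $p_j=\delta\mathcal A^*\rho_j$, write $g(\rho)=\mathcal Af(\delta\mathcal A^*\rho)$ and $\hat a(\rho)=\mathcal Aa(\delta\mathcal A^*\rho)$.

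(i) For $1\le j\le k$, $Q_j=g(\rho_j)+\varepsilon_j$ and $\chi(Q_j)=\hat a(\rho_j)+O(\varepsilon)$. Also $|C'-C|\le\varepsilon$.

(ii) For $1\le i\le k$ and $\tilde Q$ in gap $j\in\{i-1,i\}$,
$$\int_{Q_i}^{\tilde Q}\big\langle Q-\varepsilon_i-g(r(Q)+\varepsilon_i),\,dr\big\rangle\ge-O(\Delta_j^{3/2}/k).$$

(iii) $\int_0^{Q_k}\langle\chi,dr\rangle=\int_0^{\rho_k}\langle\hat a,d\rho\rangle+O(\varepsilon+1/k)$.

(iv) $\operatorname{tr}r(Q_k)\le\mathcal P+2d\log2/(\delta\beta)+O(\varepsilon+1/k)$. Moreover, $\Delta_k\le c_0/\beta$ once $\varepsilon+1/k$ is small, where $c_0$ depends only on $d$ and $\delta$.

*Step 3: Turn the chain into a precoder.*

**Proposition 3.** Given $C$ and $\zeta>0$, one can choose $\beta$, an arbitrarily small $\varepsilon$, and then $k$ and $\eta_0$, so that the following holds for the chain of Proposition 2. Let $\mu$ be a probability vector on $\{0,\dots,J-1\}$ with $\max_i\mu_i\le\eta_0$ and $J\le\eta_0M$.

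(a) Let $d=T$. Use the block channel with $\mathbb G=\mathbb Z_M\times\mathbb Z_T$ and $\nu=\mu\otimes w$ a total of $T$ times, with the same matrices and independent symbols. Some precoder makes the sum of the $T$ objectives at most $\mathcal P+\zeta$.

(b) Let $d=1$. An AMP precoder with $O(N^2)$ operations achieves objective at most $\mathcal P+\zeta$ on the block channel $(\mathbb Z_M,\mu)$, and also on channel (1) with $(T,w)=(M,\mu)$.

Both statements hold with probability tending to one.

*Proof of Theorems 1 and 2.* Each use in Proposition 3(a) is an instance of a block channel. Proposition 1(b) and concentration therefore give $TD(b)\le\mathcal P+\zeta$. Proposition 1(a) gives $\mathcal P\le T\liminf\mathbb ED_N(b)+O(\varepsilon)$ along the chosen subsequence. Since $\zeta$, $\varepsilon$ and the initial subsequence are arbitrary, Theorem 1(i) follows.

For $d=1$, the value $\mathcal P$ does not depend on $\Gamma$, and dividing the chain by $1+3\varepsilon$ changes it by $O(\varepsilon)$. Thus $\mathcal P\le D(b)+O(\varepsilon)$. Proposition 3(b) now gives Theorem 2. Together with Proposition 1(c), it also gives Theorem 1(ii). ∎

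### 4.1 Proof of Lemmas 1 and 2

*Lemma 1.* Put $A_j=A(Q_j)$. For $1\le j\le k$ we have $A_j=I+\beta Q_{k+1}-\gamma_jQ_j-\frac\beta k\sum_{j<i\le k}Q_i$. Integrating gap by gap,
$$2\Lambda=\operatorname{tr}\big[(b^2I+Q_1)A_1^{-1}\big]+\sum_{j=1}^k\frac1{\gamma_j}\log\frac{\det A_j}{\det A_{j+1}} .\tag{8}$$
Differentiation gives (i).

For (ii), put $e_j=\frac\beta k\sum_{i>j}D_i$. Then $A_j$ moves in the direction $-c_j$, where $c_j=\gamma_jD_j+e_j=\gamma_{j-1}D_j+e_{j-1}$. The norms defined by $\|D\|_j^2=\operatorname{tr}(A_j^{-1}DA_j^{-1}D)$ increase with $j$. Dropping the nonnegative term that contains $b^2I+Q_1$, we obtain
$$\begin{aligned}2\Lambda''&\ge2\langle D_1,c_1\rangle_1-\frac{\|c_1\|_1^2}{\gamma_1}+\sum_{j\ge2}\Big(\frac1{\gamma_{j-1}}-\frac1{\gamma_j}\Big)\|c_j\|_j^2\\&=\frac\beta k\sum_j\|D_j\|_j^2+\sum_{j<k}\frac{\|e_j\|_{j+1}^2-\|e_j\|_j^2}{\gamma_j}.\end{aligned}$$
Since $A_j=O(1)$, this proves (ii).

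The move in (iii) changes $\gamma$ by $\pm\beta/k$ between $Q_i$ and $\tilde Q$. It therefore changes $A$ and $r$ by $O(\Delta/k)$ along the path. Integrating (i) gives the claim about $\Lambda$. ∎

*Lemma 2.* In each gap, $\partial_p\Phi=-\frac12(\nabla^2\Phi+\gamma\nabla\Phi\nabla\Phi^{\mathsf T})$. The function $\Phi$ is even, convex and $\sqrt d$-Lipschitz in $h$. Differentiating (5) twice and using the monotonicity of $\gamma$ gives $\nabla^2\Phi+\gamma\nabla\Phi\nabla\Phi^{\mathsf T}\preceq\beta dI$.

By Girsanov's theorem, the transition law of $X$ within a gap is the Gaussian law tilted by $e^{\gamma\Phi}$, whatever the path. In the last gap, the weights in (4) are posterior probabilities in a Gaussian channel, so they are martingales. Itô's formula gives $d\alpha=\nabla^2\Phi\,dB$, $df=\mathbb E[\nabla^2\Phi\,dp\,\nabla^2\Phi]$ and $da=-\gamma\,df$. Path independence of $\int\langle f,dp\rangle$ follows from (9) below. This proves (i).

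The derivatives in (ii) follow by differentiating (5). Moving $p_i$ changes the exponent by $\tau=\pm\beta/k$ on a segment $[p^-,p^+]$. Let
$$F_h(s)=s^{-1}\log\mathbb Ee^{s\Phi(p^+,h+G)},\qquad G\sim\mathcal N(0,p^+-p^-).$$
Under the tilts with $0\le s\le\beta$, the second and third cumulants of $\Phi(p^+,h+G)$ are $O(\Delta)$ and $O(\Delta^{3/2})$. So $\Phi(p^-,h)$ changes by
$$u(h)=\tau F_h'(\gamma)+O(\Delta^{3/2}/k^2)=O(\Delta/k).$$
For $\gamma>0$, the quantity $\gamma^2F_h'(\gamma)$ is the relative entropy of the tilt, and $2F'_h(0)$ is a variance. Girsanov's theorem and Itô's isometry, respectively, give
$$\mathbb EF'_{X_{p^-}}(\gamma)=\frac12\int_{p^-}^{p^+}\langle f,dp\rangle.\tag{9}$$
Going back through one gap replaces a change $u$ by $\gamma^{-1}\log\mathbb E[e^{\gamma u}\mid X]$, which is at most $\beta^{-1}\log\mathbb E[e^{\beta u}\mid X]$. Hence $\psi$ rises by at most $\mathbb Eu(X_{p^-})+O(\Delta^2/k^2)$. This proves (ii).

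For (iii), combine the following four identities, with integrals over $[0,p^+]$:
$$\begin{aligned}\mathbb E\Phi(p^+,X)&=\psi+\tfrac12\textstyle\int\gamma\langle f,dp\rangle,\\ \mathbb E\Phi(p^+,X)&=\mathbb E\,X\!\cdot\!\alpha+\tfrac12\langle\Gamma-\beta p^+,C'\rangle+\mathrm{Ent}(p^+)/\beta,\\ \mathbb E\,X\!\cdot\!\alpha&=\textstyle\int\langle a,dp\rangle+\int\gamma\langle f,dp\rangle,\\ \textstyle\int\langle a,dp\rangle+\int\gamma\langle f,dp\rangle&=\beta\langle p^+,C'\rangle-\tfrac\beta k\textstyle\sum_j\langle p_j,f(p_j)\rangle .\end{aligned}$$
The first and third are Itô's formula, the second is (4), and the fourth is integration by parts. For (iv), keep one term in (4) and apply (5). ∎

### 4.2 Proof of Proposition 1

Both channels have the following form. There are $K$ independent users of each of finitely many types $\tau$. A user has a target $bS$ with $S\sim\mathcal N(0,I_d)$ and an output $y(\mathbf X)\in\mathbb R^d$. The output is a centered Gaussian process with covariance $\mathcal A_\tau R$, where $R=\mathbf X^{\mathsf T}\mathbf X'/N$. Channel (1) has one type, with $d=T$ and $\mathcal A_\tau=\mathcal A$. A block channel has one type per site, with $d=1$ and $\mathcal A_tR=\sum_c\nu_cR_{t-c,t-c}$.

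We use Panchenko's perturbation and synchronization results [16, Chs. 2–3], [17] in the following form.

> On a set of blocks with self-overlap $C_N\to C$, there is a Gaussian perturbation of the Hamiltonian, of variance $o(N)$ and depending on auxiliary random parameters, with this property. Suppose the perturbed log-partition function has variance $O(N)$. Then every subsequence has a further subsequence along which, for almost all parameters, each limit law of the overlaps of distinct Gibbs samples is that of $(q(U_{ii'}))_{i\ne i'}$. Here $q$ is a nondecreasing symmetric matrix path on $[0,1]$ with $0\preceq q\preceq C$, and $U$ is the overlap array of the Ruelle cascade with uniform overlap law. This law is a limit of the laws for finite cascades.

Let $(m_\omega)$ be the weights of a Ruelle cascade whose common-ancestor level $\omega\wedge\omega'$ is uniform on $\{1,\dots,k\}$. Put $p_j=\delta\sum_\tau\mathcal A_\tau^*r(Q_j)$. For $i\le N$, let $h_{\omega,i}$ be independent Gaussian fields with covariance $p_{\omega\wedge\omega'}$. Take $\mathrm{Poisson}(\lambda K)$ users of each type, and let $N\phi(\lambda)$ be the expected logarithm of
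$$\sum_{\omega,\mathbf X}m_\omega\exp\Big(-\frac\beta2\sum_{\rm users}|y(\mathbf X)-bS|^2+\beta\sqrt{1-\lambda}\sum_ih_{\omega,i}\cdot\mathbf X_i-\frac{1-\lambda}2\beta^2N\langle p_k,C_N\rangle+\text{perturbation}\Big).$$
The variance condition holds for two reasons. The cascade and its fields contribute a bounded conditional variance [16]. The users and the perturbation contribute $O(N)$, by the Poisson and Gaussian Poincaré inequalities.

Adding a user changes the logarithm by $\log\Xi$, where $\Xi\in(0,1]$ is the Gibbs average of $e^{-\beta|y-bS|^2/2}$. The moments of $\Xi$ are expectations of bounded continuous functions of finitely many overlaps. By Jensen's inequality, $\log\Xi$ is bounded in $L^2$. So $\mathbb E\log\Xi$ is continuous in the law of the overlap array.

For a finite cascade, the cascade recursion [16, Ch. 2] is a sequence of Gaussian integrals, and it gives $\mathbb E\log\Xi=-\beta\Lambda$ in the form (8). By Lemma 1(i), $\Lambda$ extends by $L^1$ continuity to monotone paths on $[0,1]$. Thus, in the limit,
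$$\mathbb E\log\Xi=-\beta\Lambda(\mathcal A_\tau q),\tag{10}$$
with top covariance $\mathcal A_\tau C$. Raising the top by $3\varepsilon I$ changes this by $O(\varepsilon)$.

By Gaussian integration by parts, the fields contribute to $\phi'$ the averaged Gibbs mean of $\frac{\beta^2}2\langle p_{\omega\wedge\omega'},R\rangle$. The level $\omega\wedge\omega'$ remains uniform under the averaged Gibbs law, by the invariance of the cascade [16]. The pairing of two nondecreasing matrix paths is supermodular, so it is largest under the monotone coupling. Therefore, in each subsequential limit,
$$\begin{aligned}\phi'(\lambda)&\le-\beta\delta\sum_\tau\Big[\Lambda(\mathcal A_\tau q)-\frac\beta2\int_0^1\langle r(Q_{\lceil ku\rceil}),\mathcal A_\tau q(u)\rangle du\Big]\\&\le-\beta\delta\sum_\tau\Big[\Lambda(Q)-\frac\beta{2k}\sum_j\langle r(Q_j),Q_j\rangle\Big]+O(\varepsilon).\end{aligned}$$
The second line is the tangent inequality for the convex function $\Lambda$. The derivatives are bounded, so this inequality can be integrated over $\lambda$ and the perturbation parameters.

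At $\lambda=0$, insert the multiplier $\Gamma$ and remove the self-overlap restriction. This gives $\phi(0)\le\beta(\psi-\frac12\langle\Gamma,C\rangle)+o(1)$. At $\lambda=1$, keeping the best block gives
$$\phi(1)\ge-\frac\beta{2N}\,\mathbb E\min_{\mathbf X}\sum_{\rm users}|y-bS|^2-o(1).$$
Replacing the Poisson counts by $K$ costs $O(N^{-1/2})$. This proves (a).

For (b), take $\varepsilon=0$, $\Gamma=0$ and one scalar chain for all types. Then $p_j=\delta r(Q_j)I$, and $\psi$ is a sum of scalar copies.

For (c), omit the cascade and keep a self-overlap that is optimal for the profile $\nu$. Use intensity $(1-\lambda)K$ for each type of profile $\nu$, and $\lambda K$ for each type of the uniform profile. The uniform covariance is the average of the $\mathcal A_tR$. By (10)  and convexity, $\liminf\phi'\ge0$. Letting $\beta\to\infty$ shows that the uniform profile has no larger optimum. It is a flat channel with $|\mathbb G|N$ antennas and $|\mathbb G|K$ users. A bounded number of extra antennas and users changes the optimum by $o(1)$, which covers all sizes. ∎

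### 4.3 Proof of Proposition 2

For chains $\rho=(\rho_j)_{j\le k}$ and $Q=(Q_j)_{j\le k}$ with $Q_k\preceq Q_{k+1}$, and for $\kappa>0$, define
$$\mathcal G=\psi(\delta\mathcal A^*\rho,\Gamma)-\tfrac12\langle\Gamma,C\rangle+\kappa|\Gamma|^2-\delta\Lambda(Q)+\frac{\delta\beta}{2k}\sum_j\langle\rho_j-\varepsilon_j,Q_j-\varepsilon_j\rangle .$$
We take a solution of $\min_{\rho,\Gamma}\max_Q\mathcal G$.

*Existence.* The inner maximizer is unique by Lemma 1(ii). Average Lemma 2(iv) over a law on sign vectors with second moment $C$, and test with $Q_j=Q_{k+1}$. This gives
$$\max_Q\mathcal G\ge\kappa|\Gamma|^2+\frac{\delta\beta\varepsilon}k\sum_j\operatorname{tr}\rho_j-O(1).$$
So a minimizer exists, and comparison with $\rho=0$, $\Gamma=0$ shows that $\kappa|\Gamma|^2=O(1)$. Stationarity in $\Gamma$ reads $C'-C=-4\kappa\Gamma$. Choosing $\kappa$ small, we obtain
$$|C'-C|\le\varepsilon,\qquad\langle\Gamma,C'-C\rangle\le0 .\tag{11}$$

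*Part (i).* For $1\le j\le k$ put
$$u_j=Q_j-\varepsilon_j-g(\rho_j),\qquad v_j=r(Q_j)+\varepsilon_j-\rho_j,$$
and set $u_0=u_{k+1}=v_0=0$. By the envelope theorem, optimality in $\rho$ gives
$$D_j:=\sum_{i\ge j}u_i\succeq0,\qquad\langle D_j,\rho_j-\rho_{j-1}\rangle=0 .$$
Optimality in $Q$ gives multipliers $E_1,\dots,E_{k+1}\succeq0$ with $E_j-E_{j+1}=v_j$ and $\langle E_j,Q_j-Q_{j-1}\rangle=0$.

The maps $r$ and $g$ are nondecreasing, and (11) implies $Q_{k+1}-\varepsilon_k-g(\rho_k)\succeq\varepsilon I$. Summing $\sum_j\langle u_j,v_j\rangle$ by parts in two ways therefore yields
$$\frac\varepsilon k\sum_{j=1}^k\operatorname{tr}D_j\le\sum_{j=1}^k\langle D_j,v_j-v_{j-1}\rangle=\sum_{j=1}^{k+1}\langle E_j,u_j-u_{j-1}\rangle\le-\frac\varepsilon k\sum_{j=1}^{k+1}\operatorname{tr}E_j .$$
All multipliers vanish, so $u_j=v_j=0$. The relation between $\chi$ and $\hat a$ follows from Lemma 2(i) and (11).

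*Part (ii).* Replace $Q_i$ by $\tilde Q$ and $\rho_i$ by $r(\tilde Q)+\varepsilon_i$. This gives admissible chains $Q'$ and $\rho'$. By Lemma 1(iii), each of the $k$ blocks of $\nabla_Q\mathcal G(\rho',Q')$ is $O(\Delta_j/k^2)$. Strong concavity then gives
$$\max_{Q''}\mathcal G(\rho',Q'')\le\mathcal G(\rho',Q')+O(\Delta_j^2/k^2).$$
By Lemmas 1(iii) and 2(ii), $\mathcal G(\rho',Q')-\mathcal G(\rho,Q)$ is at most $\delta\beta/(2k)$ times the integral in (ii), plus $O(\Delta_j^{3/2}/k^2)$. Minimality of $\rho$ proves (ii).

*Part (iii).* In gap $j\ge1$, part (i) gives
$$\chi(Q)-\hat a(r(Q)+\varepsilon_j)=-\gamma_j\big[Q-\varepsilon_j-g(r(Q)+\varepsilon_j)\big]+O(\varepsilon).\tag{12}$$
Let $1\le j<k$. Apply (ii) with $(i,\tilde Q)=(j,Q_{j+1})$ and with $(i,\tilde Q)=(j+1,Q_j)$. Since $g$ is Lipschitz, the integral of the bracket against $dr$ over gap $j$ is $O(\varepsilon\Delta_j+\Delta_j^{3/2}/k)$ in absolute value. In gap $0$, both $\chi$ and $\hat a$ are constant. The remaining pieces of the $\rho$-path have total length $O(\varepsilon)$. Summing proves (iii).

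*Part (iv).* Replacing $r(Q_j)$ by $\rho_j$, and $Q_j$ by $g(\rho_j)$, in the second and third terms of (6) costs $O(\varepsilon)$. Also $2\Lambda\ge\operatorname{tr}r(Q_k)+\int_0^{Q_k}\langle\chi,dr\rangle$. Lemma 2(iii) and (11) now give
$$\mathcal P\ge\operatorname{tr}r(Q_k)+\int_0^{Q_k}\langle\chi,dr\rangle-\int_0^{\rho_k}\langle\hat a,d\rho\rangle-\frac{2d\log2}{\delta\beta}-O(\varepsilon).$$
With (iii), this is the first claim.

Comparing Lemma 2(iii) at two endpoints shows that $\int\langle\hat a,d\rho\rangle\le2d\log2/(\delta\beta)$ over any segment of the last gap. Use (12) and (ii) with $i=k$ and $\tilde Q=Q_{k+1}$ to get
$$\frac{\log\det A_k-\operatorname{tr}(I-A_k^{-1})}\beta=\int_{Q_k}^{Q_{k+1}}\langle\chi,dr\rangle\le\frac{2d\log2}{\delta\beta}+O(\varepsilon+1/k).$$
Since $\beta\Delta_k=\operatorname{tr}(A_k-I)\le\det A_k$, the second claim follows. ∎

### 4.4 Proof of Proposition 3

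*State evolution.* A *program* consists of two probability spaces, one for a typical antenna and one for a typical user, and a finite sequence of queries. Each space has private randomness, and that of the user includes the symbols.

Let $\mathbf H$ be one of finitely many independent Gaussian matrices, with entry variance $\nu/N$. A right query to $\mathbf H$ is a square-integrable function $U$ of the antenna's private randomness and earlier answers. Its answer is a new independent variable $G_U\sim\mathcal N(0,\nu\mathbb EU^2)$ in the user's space. A left query $V$ is defined symmetrically, with answer $G_V\sim\mathcal N(0,\delta\nu\mathbb EV^2)$ in the antenna's space.

**Lemma 3.** Suppose that the right queries to each matrix are pairwise orthogonal in $L^2$, and likewise the left queries. The matrices can be coupled with $N$ i.i.d. antennas and $K$ i.i.d. users so that, up to errors of norm $o(\sqrt N)$ in probability,
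$$\mathbf H\mathbf u=\mathbf g_U+\sum_V\frac{\mathbb E[UG_V]}{\delta\,\mathbb EV^2}\,\mathbf v,\qquad\mathbf H^{\mathsf T}\mathbf v=\mathbf g_V+\sum_U\frac{\delta\,\mathbb E[VG_U]}{\mathbb EU^2}\,\mathbf u .\tag{13}$$
The sums run over the earlier nonzero queries to $\mathbf H$. For any $\zeta>0$, all query vectors can be computed to within $\zeta\sqrt N$, with probability tending to one, in $O(N^2)$ operations.

*Proof.* We use Bolthausen's conditioning [18]. Let $P$ and $P'$ project onto the earlier right and left query vectors. Given the past, $(I-P')\mathbf H(I-P)$ is distributed as for a fresh matrix.

Let $\hat{\mathbf u}$ be the unit vector along $(I-P)\mathbf u$. With an independent $\mathbf z\sim\mathcal N(0,\nu\mathbf I/N)$, put
$$\mathbf g_U=\sqrt{N\mathbb EU^2}\,\big((I-P')\mathbf H\hat{\mathbf u}+P'\mathbf z\big).$$
This vector has exactly the required law and is independent of the past. Orthogonality and the law of large numbers give $\mathbf u=\sqrt{N\mathbb EU^2}\,\hat{\mathbf u}+o(\sqrt N)$. Thus $\mathbf H\mathbf u=\mathbf g_U+P'\mathbf H\mathbf u+o(\sqrt N)$.

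By induction and orthogonality, $\mathbf v^{\mathsf T}\mathbf H\mathbf u=N\,\mathbb E[UG_V]+o(N)$ for each earlier $V$. This proves the first formula, and the second is symmetric.

The algorithm solves (13) for the answers, which is AMP with its Onsager corrections. It replaces each query by an $L^2$-close, Lipschitz, piecewise linear function of finitely many variables. The matrices have bounded norm with probability tending to one. Choosing the approximation accuracies from the last query backward makes every error at most $\zeta\sqrt N$. ∎

A vector-valued query is handled by diagonalizing its covariance.

*The schedule.* Each node $t\in\mathbb Z_M$ has an antenna clock $\rho_t$ and a user clock $Q_t$. The $J$ nodes $1-J,\dots,0$ are *seeds*. Stage $j=0,\dots,k-1$ moves all clocks across gap $j$. Write
$$\bar Q=Q_{j+1},\quad\bar\rho=\rho_{j+1},\quad\bar g=g(\bar\rho),\quad e=\varepsilon_{j+1}.$$
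Seeds keep the antenna clock $\bar\rho$ throughout the stage. The other nodes start from $\rho_t^0=\rho_j+(\varepsilon/k)I$. For a small $\eta>0$, iterate
$$Q_t^n=\eta\bar Q+(1-\eta)\Big(e+\sum_i\mu_i\,g(\rho_{t-i}^n)\Big),\qquad\rho_t^{n+1}=e+\sum_i\mu_i\,r(Q_{t+i}^n).\tag{14}$$
By monotonicity and Proposition 2(i), the clocks increase with $n$ and stay in gap $j$. We show that they nearly reach its top.

Run (14) on $\mathbb Z$ with all $t\le0$ as seeds. By induction, the antenna clocks of the ring dominate these for $1\le t\le M-J$. As $n\to\infty$, the clocks on $\mathbb Z$ converge to a fixed point $(\rho(t),Q(t))$. It is nonincreasing in $t$, with limit $(\rho_\infty,Q_\infty)$, and $\rho_\infty=e+r(Q_\infty)$. Put $g_t=g(\rho(t))$ and $r_t=r(Q(t))$. Exchanging sums in (14) gives
$$\sum_t\langle r_t-r_\infty,Q(t-1)-Q(t)\rangle=(1-\eta)\sum_{t\ge1}\langle\rho(t)-\rho_\infty,g_{t-1}-g_t\rangle .\tag{15}$$
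Define the path-independent areas
$$I_{\rm u}=\int_{Q_\infty}^{\bar Q}\langle\bar Q-Q,dr\rangle,\qquad I_{\rm a}=\int_{\rho_\infty}^{\bar\rho}\langle\bar g-g,d\rho\rangle .$$
After integration by parts, the two sums in (15) are lower Riemann sums for $I_{\rm u}$ and $I_{\rm a}$. Since $Q(t-1)-Q(t)\preceq\eta_0(Q_{j+1}-Q_j)$, the first is at least $I_{\rm u}-O(\eta_0\Delta_j^2)$. Proposition 2(ii), with $i=j+1$ and $\tilde Q=Q_\infty$, says that $I_{\rm a}\le I_{\rm u}+O(\Delta_j^{3/2}/k)$. Hence
$$\eta I_{\rm u}=O\big(\Delta_j^{3/2}/k+\eta_0\Delta_j^2\big).$$
Evaluating $I_{\rm u}$ on the straight path gives $|\bar Q-Q_\infty|^2=O(I_{\rm u})$. By Hölder's inequality, $\sum_j\Delta_j^{3/4}=O(k^{1/4})$. So for a large enough fixed number $n_*$ of rounds per stage, every node satisfies
$$\sum_{\text{stages}}\operatorname{tr}(\bar\rho-\rho_t^{n_*})=O(\vartheta),\qquad\vartheta:=\varepsilon+\eta+\eta^{-1/2}\big(k^{-1/4}+\eta_0^{1/2}\big).\tag{16}$$

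*The program.* In case (a), each site $(t,c)$ runs its own copy of node $t$. Its antennas produce vectors $x\in\{-1,1\}^d$. In use $u$, they transmit coordinate $c+u$, and the users take coordinate $c+u$ of their symbol vector $S$. With this labeling, user site $(t,c)$ sees $\Pi^lx$ from antenna site $(t-i,c-l)$ through a matrix of variance $\mu_iw_l/N$. In case (b), the indices $c$ and $l$ are absent.

Each antenna builds a Gaussian martingale $B$ with covariance $\delta\mathcal A^*\rho$, and from it the process $\alpha$ of Lemma 2. Each user builds a Gaussian martingale $W$ with covariance $Q$, and from it
$$Z=-bA(0)^{-1}S+\int A^{-1}dW,\qquad\mathbb EZZ^{\mathsf T}=r(Q).$$
Between successive clock values the paths are straight and are filled in with private Brownian bridges. The initial value of $Z$ is part of its first increment. A stage proceeds as follows.

1. Antennas advance to $\rho_t^0$ using private noise.
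2. In round $n<n_*$, each antenna submits its new increment of $\Pi^l\alpha$ to each incident matrix. Each user adds $\sqrt{1-\eta}$ times the sum of its answers to $W$. In round $0$ it also adds private noise of covariance $\eta(Q_{j+1}-Q_j)+(1-\eta)(\varepsilon/k)I$. Its clock is now $Q_t^n$.
3. Each user submits its new increment of $Z$. Each antenna that is not a seed applies $\Pi^{-l}$ to its answers and subtracts their sum from $B$. Its clock is now $\rho_t^{n+1}$.
4. After $n_*$ rounds, antennas advance to $\bar\rho$ using private noise. Step 2 is performed once more, which brings the users to $\bar Q$. This last increment of $Z$ is never submitted.

After the last stage, the antenna draws $x$ from (4) and submits $\Pi^l(x-\alpha)$.

Martingale increments are orthogonal, so Lemma 3 applies on the block channel. On channel (1), each matrix is queried by all nodes. Different nodes are independent and their queries are centered, so these queries are still orthogonal. The coefficients in (13) that involve an answer sent to another node vanish. The program therefore has the same law on channel (1) as on the block channel.

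*The received signal.* Let $\bar a_t^n$ be the mean of $\hat a$ on the segment $[\rho_t^n,\rho_t^{n+1}]$, and let it be zero at seeds. Because $d\alpha=\nabla^2\Phi\,dB$, the regression matrix of $x$ on any Gaussian summand of an increment of $B$ is the mean of $a$ over that increment. Summing (13) over the right queries gives the noiseless received variable
$$Y_t=W_t^\circ-\int_0^{Q_k}\hat\chi_t\,dZ_t .$$
Here $W_t^\circ$ is the sum of all the user's answers. On the piece ending at $Q_t^n$, $\hat\chi_t=\sum_i\mu_i\bar a_{t-i}^n$. On pieces that were not submitted, $\hat\chi_t=0$. At the clock value $Q_k$ we have $W_t-bS=\int A\,dZ_t$, so
$$Y_t-bS=Z_t+\int_0^{Q_k}(\chi-\hat\chi_t)\,dZ_t+(W_t^\circ-W_t).\tag{17}$$
By construction and Proposition 2(i), $\mathbb E|W_t^\circ-W_t|^2\le\Delta_k+O(\varepsilon+\eta)$.

To bound the integral, we show that $\chi-\hat\chi_t$ is nearly nonnegative and has nearly zero mean. Since $d\hat a=-\gamma\,dg$, recursion (14) gives
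$$\hat\chi_t\preceq\sum_i\mu_i\hat a(\rho_{t-i}^n)=\hat a(\bar\rho)+\frac{\gamma_j}{1-\eta}(\bar Q-Q_t^n)\preceq\chi(Q)+O(\varepsilon+\eta)I\tag{18}$$
for all $Q$ in the piece ending at $Q_t^n$. Exchanging sums gives
$$\frac1M\sum_t\int\langle\hat\chi_t,dr\rangle=\frac1M\sum_t\sum_{\text{stages},\,n}\langle\bar a_t^n,\rho_t^{n+1}-\rho_t^n\rangle=\int_0^{\rho_k}\langle\hat a,d\rho\rangle-O(\vartheta).$$
The last equality holds because the omitted segments are those driven by private noise. Their average total length is $O(\vartheta)$, by (16) and $J\le\eta_0M$.

By Proposition 2(iii), the average of $\int\langle\chi-\hat\chi_t,dr\rangle$ is therefore $O(\vartheta)$. By (18) and boundedness, so is the average of $\int\langle(\chi-\hat\chi_t)^2,dr\rangle$. Itô's isometry and Proposition 2(iv) now give
$$\frac1M\sum_t\mathbb E|Y_t-bS-Z_t|^2\le\frac{2c_0}\beta+O(\vartheta),\qquad\mathbb E|Z_t|^2\le\mathcal P+\frac{2d\log2}{\delta\beta}+O(\vartheta).\tag{19}$$

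Also $\mathbb E|Z_t|^2\le d(b^2+4)$, independently of $\beta$. Choose $\beta$ large, then $\varepsilon$ and $\eta$ small, then $k$ large and $\eta_0$ small. The average of $\mathbb E|Y_t-bS|^2$ is then at most $\mathcal P+\zeta/2$.

The precoder outputs the signs of the approximation to $\mathbf x$ computed by Lemma 3. Taking signs at most doubles the approximation error, which can be made arbitrarily small. ∎

### 4.5 Proof of the Corollaries

*Corollary 1.* By sign symmetry and comparison with $\xi=0$, we may restrict (2) to $0\le\xi\le2/\sigma$. With probability tending to one, its objective is Lipschitz in $\xi$ there, uniformly over blocks and over $N$. Apply Theorem 1 on a finite grid, and Theorem 2 at a nearly optimal $b$. This proves the MSE claims.

By (19), the received signal is close in mean square to $bS+Z$. This is a nonnegative multiple of $S$ plus independent Gaussian noise. After adding the channel noise, its signal-to-noise ratio satisfies
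$$\frac1{1+\mathrm{SNR}}\le\frac{\mathbb EZ^2+\sigma^2}{b^2},$$
because the left side is the smallest MSE of any scaling. The right side can be made at most $M^*$ plus an arbitrarily small amount. The error probability is the average of the Lipschitz function $\mathsf Q(sy/\sigma)$, which gives the last claim. ∎

*Corollary 2.* Take a scalar chain, and put $\theta=\int_0^1r\,dQ$ and $c=2/(\pi\delta)$. Apply Jensen's inequality on $[0,\delta\theta]$ and Lemma 2(iv) at $p=\delta\theta$. This gives
$$\psi\ge\sqrt{2\delta\theta/\pi}-\frac{\delta\beta}{2k}\sum_j\max\{r(Q_j),\theta\}.$$
We have $\max\{r(Q_j),\theta\}\le Q_jr(Q_j)+\int_{Q_j}^1r\,dQ$ and $\frac\beta k\sum_j\int_{Q_j}^1r\,dQ=\int\chi\,dr$. Hence
$$\mathcal P\le2\int A\,dr-r(1)-2\sqrt{c\theta}.$$
For $b^2<c$, put $\omega=1/(e^{c-b^2}-1)$. The Cauchy–Schwarz inequality with weight $1-Q+\omega$ gives
$$\int A\,dr=b\sqrt{r(0)}+\int_0^1\sqrt{r'}\,dQ\le\sqrt{c\,(\theta+\omega r(1))}.$$
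Thus $\mathcal P\le2\sqrt{c\omega r(1)}-r(1)\le c\omega$, and so $D(b)\le c\omega$. Take $b^2=(1-\lambda)c$. ∎

## 5. Concluding Remarks

The results are asymptotic. The limit $N\to\infty$ is taken with the block and the profile fixed, and we give no practical estimate of the number of taps or AMP rounds required. No simulations are reported. Optimality concerns the MSE, and the symbol error probability in Corollary 1 is not claimed to be the smallest possible. For flat fading, we identify the optimal value but give no efficient precoder that attains it.
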